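# The Asymptotic Rate of Quantum No-Signalling-Assisted Zero-Error Simulation Between Classical–Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic rate at which one finite classical–quantum Kraus operator space $K$ simulates another, $L$, with zero error and free quantum no-signalling correlations. The output supports may have arbitrary ranks, and no symmetry is assumed. We introduce a parameter $\Xi(m,n)$, homogeneous of degree one, defined by optimizing over plurisubharmonic functions of single-copy matrices. We prove that simulating $m$ uses of $L$ from $n$ uses of $K$ takes $\Xi(m,n)+O(N^{3/4}\log^{3/2}N)$ additional noiseless bits, where $N=m+n$ and the constant depends only on the dimensions. If both spaces have positive assisted zero-error capacity, the optimal conversion rate is $\sup\{s>0:\Xi(s,1)=0\}$, and it is computable when the support projections have algebraic entries. We also construct spaces that cannot simulate their own complex conjugates at rate one. Hence no family of conjugation-invariant parameters, such as the multiplicative semidefinite programs $A$, $\Gamma$, and $\Sigma$, determines the rate.

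**Index Terms.** Zero-error simulation, classical–quantum channels, no-signalling correlations, semidefinite programming, plurisubharmonic functions.

## I. Introduction

When no error is tolerated, the usefulness of a classical channel depends only on which transitions are possible. Shannon [1] showed that coding then becomes a combinatorial problem, whose asymptotic answer is known for few channels. No-signalling correlations remove this difficulty. Cubitt, Leung, Matthews, and Winter [2] proved that, with such assistance, the capacity of a pattern of transitions and the cost of simulating it both equal the logarithm of its fractional packing number. Classical patterns therefore convert into each other at the ratio of their capacities.

For a quantum channel, the pattern is replaced by the span $K$ of the Kraus operators. We say that $K$ *simulates* $L$ if a channel with Kraus operator space $K$, composed with a quantum no-signalling (QNS) correlation, gives a channel whose Kraus operators lie in $L$. Duan and Winter [3] introduced this model. Their starting point was the simulation of one noisy channel by another, and they treated the two cases in which one of the channels is noiseless. The general problem asks for the rate
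$$
R(K\to L):=\sup\{m/n: K^{\otimes n}\text{ simulates }L^{\otimes m}\}.
$$

The Kraus operator space of a classical–quantum (cq) channel $x\mapsto\rho_x$ is specified by the support projections $P_x$ of the states $\rho_x$. Its QNS-assisted zero-error capacity and simulation cost are $\log A(K)$ and $\log\Sigma(K)$, respectively [3], where
$$
\begin{aligned}
A(K)&=\max\Big\{\sum_xs_x: s_x\ge0,\ \sum_xs_xP_x\preceq I\Big\},\\
\Sigma(K)&=\min\{\operatorname{Tr}T: 0\preceq F_x\preceq T,\ F_x=P_xF_xP_x,\ \operatorname{Tr}F_x=1\}.
\end{aligned}
$$
Both semidefinite programs (SDPs) are multiplicative on cq spaces. Following work of Wang and Duan [4], Li and Li [5] constructed a further multiplicative SDP $\Gamma$ with $A\le\Gamma\le\Sigma$, and determined how far apart the three can be. Their extremal examples show that passing through noiseless bits can lose most of a channel's value. The capacity and the cost alone thus leave $R(K\to L)$ undetermined. Each block length gives an achievable rate by an SDP, but this does not tell us how close that rate is to the optimum.

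We solve the problem for all pairs of cq spaces. Let $\lceil\Sigma(L|K)\rceil$ be the smallest size of a noiseless classical channel that, together with $K$, simulates $L$. We define a single-letter parameter $\Xi$, with $\Xi(km,kn)=k\,\Xi(m,n)$, and prove
$$
\Xi(m,n)\le\log\Sigma(L^{\otimes m}|K^{\otimes n})\le\Xi(m,n)+c_dN^{3/4}\log^{3/2}N,\qquad N=m+n. \tag{1}
$$
Here $d$ bounds the alphabet sizes and output dimensions. If $A(K),A(L)>1$, it follows that
$$
R(K\to L)=\sup\{s>0:\Xi(s,1)=0\}.
$$
The parameter $\Xi$ is an optimization over functions rather than a finite SDP. The error bound in (1) nevertheless makes the rate computable for projections with algebraic entries. Kraus operator spaces that are not cq are outside the scope of these results.

We also show that, for every $\gamma>0$, some cq space $K$ with rank-two supports needs at least $\gamma$ additional bits per use to simulate its complex conjugate $\overline K$. In particular $R(K\to\overline K)<1$, although $A$, $\Gamma$, and $\Sigma$ agree on the two spaces.

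Exact conversion rates have been obtained for pairs of probability distributions [6] and for classes of flat quantum states [7]. Recent work on additive quantum Rényi divergences [8] exhibits a pair of states that cannot be converted exactly into its transpose at rate one. Our last result is a counterpart of that effect for Kraus operator spaces. Oufkir and Berta [9] studied approximate no-signalling conversion of classical channels. The completion and symmetrization steps in Appendix A are quantum versions of steps used there.

The achievability proof has three stages. First, a holomorphic extension theorem turns a plurisubharmonic function into a polynomial of prescribed degree, in the spirit of Demailly's approximation method [10]. This gives a decoder that is trace preserving but need not be completely positive. Second, a low-degree polynomial from quantum search [12] gives a decoder that is completely positive and almost trace preserving. This stage plays a role similar to blurring in Lami's proof of the generalised Stein's lemma [13]. Third, an algebraic identity combines the two into an exact decoder.

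Section II reduces simulation to decoders for fixed types. Section III defines $\Xi$ and proves the converse, and Section IV constructs the decoders. Section V proves (1) and the rate formula, and Section VI treats complex conjugation. The operational reductions and the extension lemma are proved in the appendices.

## II. Preliminaries

### A. Notation and Types

Throughout, $K$ and $L$ are cq spaces with nonzero projections $(P_x)_{x\in\mathcal X}$ and $(Q_y)_{y\in\mathcal Y}$. Enlarging an output space does not affect simulation, so we assume that all projections act on $\mathbb C^d$, with $d\ge2$ and $|\mathcal X|,|\mathcal Y|\le d$. Logarithms are binary. All constants in $O(\cdot)$ depend only on $d$, and the proofs allow them to be computed from $d$.

Operations on tuples are componentwise, so that $PZ=(P_xZ_x)_x$. For a word $\mathbf x\in\mathcal X^n$, put $Z_{\mathbf x}:=Z_{x_1}\otimes\cdots\otimes Z_{x_n}$. The *type* of a word is its vector of letter counts. For $q\in\mathbb R_+^{\mathcal Y}$, write
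$$
|q|:=\sum_yq_y,\qquad h(q):=\sum_yq_y\log\frac{|q|}{q_y},\qquad \beta^q:=\prod_y\beta_y^{q_y},
$$
with $0^0=1$. The maximum of $\beta^q$ over $\beta\ge0$ with $\sum_y\beta_y\le1$ is $2^{-h(q)}$. The set $\mathcal T_q$ of words of an integer type $q$ satisfies $(|q|+1)^{-d}2^{h(q)}\le|\mathcal T_q|\le2^{h(q)}$.

### B. The Conditional Simulation Cost

For linear maps on matrices, $\Lambda\preceq\Omega$ means that $\Omega-\Lambda$ is completely positive. Define
$$
\begin{aligned}
\Sigma(L|K):=\min\quad&\mu\\
\text{s.t.}\quad&\Lambda_{xy}\succeq0,\quad\Lambda_{xy}^*(I)=w(x|y)I,\quad\textstyle\sum_xw(x|y)=1,\\
&\operatorname{Tr}[(I-Q_y)\Lambda_{xy}(P_x)]=0,\\
&\textstyle\sum_x\Lambda_{xy}\preceq\Omega,\quad\Omega^*(I)=\mu I .
\end{aligned}\tag{2}
$$
Let $\Delta_M$ denote the noiseless classical channel with $M$ letters.

**Proposition 1.** *The space $K\otimes\Delta_M$ simulates $L$ if and only if $M\ge\Sigma(L|K)$.*

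The proof is in Appendix A. Note that $\Sigma(L|\Delta_1)=\Sigma(L)$. Tensoring feasible solutions shows that $\Sigma(\cdot|\cdot)$ is submultiplicative, and removing a tensor factor from the target cannot increase it. Composing solutions with $\mu=1$ shows that simulation is transitive.

### C. Decoders

Consider the following sets of pairs of tuples of positive semidefinite $d\times d$ matrices:
$$
\begin{aligned}
\mathcal B_0&:=\{(\rho,M):\operatorname{Tr}\rho_x\le1,\ M_y\preceq I\},\\
\mathcal B_1&:=\{(\rho,M):\rho_x\preceq\sigma\text{ for a common state }\sigma,\ \textstyle\sum_yM_y\preceq I\}.
\end{aligned}
$$
They are compact and convex, and $\mathcal B_1\subseteq\mathcal B_0$.

Let $\mathbf x,\mathbf y$ be words of types $p,q$. A *decoder of type $(p,q)$* is a channel $\Lambda$ such that $\Lambda(P_{\mathbf x})$ is supported in $Q_{\mathbf y}$. Its *symbol* is the polynomial
$$
\widehat\Lambda(Z,Y):=\operatorname{Tr}[\Lambda(Z_{\mathbf x})Y_{\mathbf y}].
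$$
Let $\kappa(p,q)$ be the minimum of $\max_{\mathcal B_1}\widehat\Lambda$ over all such decoders.

**Proposition 2.** *For $m,n\ge1$, with $p,q$ ranging over integer types,*
$$
\log\Sigma(L^{\otimes m}|K^{\otimes n})=\max_{|q|=m}\min_{|p|=n}\,[h(q)+\log\kappa(p,q)]+O(\log(m+n)).
$$

This is also proved in Appendix A. The next lemma handles rounding.

**Lemma 3.** *Let $p\le p'$ and $q\le q'$ be integer types, $r:=|p'-p|+|q'-q|$, and $N\ge\max\{2,|p|+|q|\}$. Then $\kappa(p,q)\le4(dN)^r\kappa(p',q')$.*

*Proof.* In a decoder of type $(p',q')$, feed the surplus inputs with the states $P_x/\operatorname{Tr}P_x$ and discard the surplus outputs. Given $(\rho,M)\in\mathcal B_1$, replace each of its matrices $S$ by $S':=(1-1/N)S+I/(dN)$. The new pair lies in $\mathcal B_1$. Use $S\preceq(1-1/N)^{-1}S'$ on the retained factors and $I\preceq dNS'$ on the surplus factors, and note that $(1-1/N)^{-N}\le4$. ∎

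## III. A Single-Letter Lower Bound $\Xi$

### A. Construction and Basic Properties

Let $\mathcal V$ be the space of pairs $z=(Z,Y)$, where $Z=(Z_x)$ and $Y=(Y_y)$ are tuples of arbitrary complex $d\times d$ matrices. We give it the Hilbert–Schmidt norm $|z|$. For $i,j\in\{0,1\}$, let $\mathcal E_{ij}\subset\mathcal V$ consist of the pairs for which there are $(\rho,M)\in\mathcal B_i$ and $(\rho',M')\in\mathcal B_j$ with
$$
\begin{pmatrix}\rho_x&Z_x\\Z_x^\dagger&\rho'_x\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}M'_y&Y_y\\Y_y^\dagger&M_y\end{pmatrix}\succeq0\qquad\forall x,y. \tag{3}
$$
Each $\mathcal E_{ij}$ is compact and convex, contains the ball $|z|\le1/d$, and is invariant under multiplying each component by a phase.

Let $G=(G_x)$ and $H=(H_y)$ denote tuples of $d\times2d$ matrices, and put $\mathcal A_i:=\{(G,H):(GG^\dagger,HH^\dagger)\in\mathcal B_i\}$. Factoring the block matrices in (3) gives
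$$
\mathcal E_{ij}=\{(GG'^\dagger,H'H^\dagger):(G,H)\in\mathcal A_i,\ (G',H')\in\mathcal A_j\}. \tag{4}
$$

**Definition 4.** Let $p\in\mathbb R_+^{\mathcal X}$ and $q\in\mathbb R_+^{\mathcal Y}$. A *potential of degree $(p,q)$ and level $t$* is a plurisubharmonic function $\phi:\mathcal V\to[-\infty,\infty)$ such that

1. $\phi(\alpha Z,\beta Y)=\phi(Z,Y)+\log\big(\prod_x|\alpha_x|^{p_x}\prod_y|\beta_y|^{q_y}\big)$ for all scalar tuples $\alpha,\beta$;
2. $\phi(Z,I)=\log\prod_x|\operatorname{Tr}Z_x|^{p_x}$;
3. $\phi(PZ,Y)=\phi(PZ,YQ)$ and $\phi(ZP,Y)=\phi(ZP,QY)$;
4. $\phi\le-(i+j)t/2$ on $\mathcal E_{ij}$ for $i,j\in\{0,1\}$.

Let $E(p,q)$ be the supremum of the levels of such potentials. For real $m,n>0$, define
$$
\Xi(m,n):=\sup_{|q|=m}\ \inf_{|p|=n}\,[h(q)-E(p,q)].
$$

No tensor power of $K$ or $L$ occurs in this definition.

**Lemma 5.** *The function $E$ is nondecreasing and positively homogeneous of degree one, and $0\le E(p,q)\le h(q)$. For integer types, $E(p,q)\ge-\log\kappa(p,q)$.*

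*Proof.* Let $\Lambda$ be an optimal decoder with Kraus operators $V_a$, and put $\phi:=\log|\widehat\Lambda|$. Condition 1 is clear, and condition 2 is trace preservation. Condition 3 follows from $V_aP_{\mathbf x}=Q_{\mathbf y}V_aP_{\mathbf x}$. Moreover,
$$
\widehat\Lambda(GG'^\dagger,H'H^\dagger)=\sum_a\operatorname{Tr}\big[(H_{\mathbf y}^\dagger V_aG_{\mathbf x})(H_{\mathbf y}'^\dagger V_aG'_{\mathbf x})^\dagger\big].
$$
Since $\widehat\Lambda\le1$ on $\mathcal B_0$, Cauchy–Schwarz gives condition 4 with $t=-\log\kappa(p,q)$.

Positive linear combinations of potentials are potentials, and their degrees and levels combine linearly. With $\tau_y:=Q_y/\operatorname{Tr}Q_y$, the functions $\log|\operatorname{Tr}Z_x|$ and $\log|\operatorname{Tr}\tau_yY_y|$ are potentials of level zero whose degrees are the coordinate vectors. This gives homogeneity, monotonicity, and $E\ge0$. Finally, evaluate a potential at $Z_x=I/d$, $Y_y=\beta_yI$, where $\beta$ is a probability vector. This point lies in $\mathcal E_{11}$, so $\log\beta^q\le-t$. Hence $t\le h(q)$. ∎

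It follows that $\Xi$ is nonnegative, homogeneous of degree one, and nonincreasing in $n$.

### B. Comparison with $\Sigma$ and $\Gamma$

**Proposition 6.** *For all integers $m,n\ge1$, we have $\Xi(m,n)\le\log\Sigma(L^{\otimes m}|K^{\otimes n})$.*

*Proof.* Fix a real $q$ with $|q|=m$, and let $q_\ell:=\lfloor\ell q\rfloor$. By Proposition 2 and submultiplicativity, there are types $p_\ell$ with $|p_\ell|=\ell n$ and
$$
h(q_\ell)+\log\kappa(p_\ell,q_\ell)\le\ell\log\Sigma(L^{\otimes m}|K^{\otimes n})+o(\ell).
$$
Lemma 5 gives $\ell E(p_\ell/\ell,q)\ge E(p_\ell,q_\ell)\ge-\log\kappa(p_\ell,q_\ell)$. Divide by $\ell$ and let $\ell\to\infty$. ∎

For $i=j=1$, the two conditions in (3) are, up to normalization, the block constraints in the primal and dual programs for $\Gamma$ in [5]. A balanced primal solution for $K$ of value $\gamma$ and a dual solution for $L$ with weights $g_y$ therefore give a point of $\mathcal E_{11}$ with $Z=PZ$, $\operatorname{Tr}Z_x=1/\gamma$, and $Y_yQ_y=g_yQ_y$. Every potential with $|p|=n$ takes the value $\log g^q-n\log\gamma$ there. Choosing $q$ proportional to $g$ gives
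$$
\Xi(m,n)\ge m\log\Gamma(L)-n\log\Gamma(K).
$$
Thus the bound from $\Gamma$ uses one value of the potential, whereas $\Xi$ also uses plurisubharmonicity.

## IV. Achievability of $\Xi$

In this section, $(p,q)$ are integer types, $n:=|p|$, and $N\ge\max\{2,|p|+|q|\}$. We fix a potential $\phi$ of degree $(p,q)$ and level $t$.

### A. From a Potential to a Polynomial

The following consequence of a theorem of Hörmander is proved in Appendix B.

**Lemma 7.** *Let $\psi$ be plurisubharmonic and $\lambda$-Lipschitz on $\mathbb C^D$, with $\lambda>0$. Let $U$ be a union of coordinate subspaces. Suppose that $g:U\to\mathbb C$ is holomorphic on each of them and that $|g(z)|\le(2+\lambda|z|)^c\,2^{\psi(z)}$, where $c\ge0$. Then $g$ has an entire extension satisfying the same bound with an exponent $c'$ that depends only on $c$ and $D$.*

**Proposition 8.** *There is a polynomial $f$ on $\mathcal V$, homogeneous of degree $p_x$ in $Z_x$ and $q_y$ in $Y_y$, such that*
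$$
f(Z,I)=\prod_x(\operatorname{Tr}Z_x)^{p_x},\qquad f(PZ,Y)=f(PZ,YQ),\qquad f(ZP,Y)=f(ZP,QY), \tag{5}
$$
*and $|f|\le N^{O(1)}2^{-(i+j)t/2}$ on each $\mathcal E_{ij}$.*

*Proof.* Consider the commuting orthogonal projections
$$
\pi_1(Z,Y):=(PZ,YQ),\qquad\pi_2(Z,Y):=(ZP,QY).
$$
Let $\mathcal V_1,\mathcal V_2$ be their ranges and $\mathcal V_0:=\mathcal V_1\cap\mathcal V_2$. Put $\mathcal U_1:=\{Z=PZ\}$ and $\mathcal U_2:=\{Z=ZP\}$. Condition 3 says that $\phi=\phi\circ\pi_i$ on $\mathcal U_i$.

We first regularize $\phi$. Set $\lambda:=2dN$. If $z\in\mathcal E_{ij}$ and $v\in\mathcal V$, convexity gives $z+v\in(1+d|v|)\mathcal E_{ij}$. Conditions 1 and 4 then give
$$
\phi(z+v)\le-(i+j)t/2+\lambda|v|. \tag{6}
$$
For $\mathcal W\in\{\mathcal V_0,\mathcal V_1,\mathcal V_2,\mathcal V\}$, define
$$
\phi_{\mathcal W}(z):=\sup_{v\in\mathcal W}\,[\phi(z+v)-\lambda|v|],\qquad z\in\mathcal W.
$$
This is less than $+\infty$ by (6) at $z=0$. It is greater than $-\infty$ because $\phi(P,Q)=\phi(P,I)$ is finite. It is $\lambda$-Lipschitz, and it is plurisubharmonic as a continuous supremum of plurisubharmonic functions. Clearly $\phi\le\phi_{\mathcal W}$ on $\mathcal W$. For $i=1,2$, restricting $v$ to $\mathcal W\cap\mathcal V_i$ and using condition 3 gives
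$$
\phi_{\mathcal W\cap\mathcal V_i}(\pi_iz)\le\phi_{\mathcal W}(z)\qquad(z\in\mathcal W\cap\mathcal U_i). \tag{7}
$$

Let $\mathcal D:=\{(Z,\beta I)\}$ and $\mathcal D':=\{(Z,\beta Q)\}$, where $\beta$ ranges over scalar tuples. On both subspaces define $f_*:=\beta^q\prod_x(\operatorname{Tr}Z_x)^{p_x}$. Conditions 1–3 show that $\log|f_*|=\phi$ on $\mathcal D$ and on each $\mathcal D'\cap\mathcal V_i$. We now apply Lemma 7 in three steps, using the weight $\phi_{\mathcal W}$ on $\mathcal W$.

- On $\mathcal V_0$, extend $f_*$ from $\mathcal D'\cap\mathcal V_0$ to a function $f_0$.
- On $\mathcal V_1$, construct $f_1$ equal to $f_0\circ\pi_2$ on $\mathcal V_1\cap\mathcal U_2$ and to $f_*$ on $\mathcal V_1\cap\mathcal D'$. The two prescriptions agree on the intersection $\mathcal V_0\cap\mathcal D'$. Construct $f_2$ on $\mathcal V_2$ symmetrically.
- On $\mathcal V$, construct $f$ equal to $f_i\circ\pi_i$ on $\mathcal U_i$ for $i=1,2$, and to $f_*$ on $\mathcal D$. On $\mathcal U_1\cap\mathcal U_2$ both prescriptions equal $f_0\circ\pi_1\pi_2$. On $\mathcal U_i\cap\mathcal D$ both equal $f_*$.

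In each step, the subspaces either set blocks of $Z$ relative to $P$ to zero or constrain $Y$ alone. They are therefore coordinate subspaces in a common orthonormal basis. The required growth bounds follow from (7).

The entire function $f$ satisfies (5). It obeys the stated bound on $\mathcal E_{ij}$ by (6), since $|z|=O(1)$ there. Finally, take its component of multidegree $(p,q)$ by averaging over componentwise phases against the corresponding character. This preserves the support identities and the bounds. It also preserves $f=f_*$ on $\mathcal D$, because $f_*$ has that multidegree. ∎

### B. Hermitian Forms

Let $\mathcal H(p,q)$ be the space of polynomials $u$ in the entries of $G$ and $\overline H$ that are homogeneous of degree $p_x$ in $G_x$ and $q_y$ in $\overline H_y$ and satisfy
$$
u(PG,H)=u(PG,QH).
$$
Its dimension is $N^{O(1)}$. A *form of type $(p,q)$* is a function $F=\sum_{a,b}c_{ab}u_a\overline{u_b}$, where $(u_a)$ is a basis of $\mathcal H(p,q)$ and $c$ is Hermitian, that is invariant under $H_y\mapsto H_yU_y$ for all unitaries $U_y$. By polarization, $F$ determines $c$. We write $F\succeq0$ if $c\succeq0$. Types add under multiplication of forms, and products of positive forms are positive. Define
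$$
F^\flat(G):=F(G,H^0),\quad H^0_y:=(I\ \ 0),\qquad\qquad\kappa(F):=\max_{\mathcal A_1}F.
$$
The map $F\mapsto F^\flat$ is linear, multiplicative, and positive.

The vectors $G_{\mathbf x}$ span the space $\mathcal S:=\bigotimes_x\operatorname{Sym}^{p_x}(\mathbb C^{d\times2d})$, of dimension $N^{O(1)}$. We identify a form $g$ of type $(p,0)$ with the Hermitian operator on $\mathcal S$ such that $g(G)=\langle G_{\mathbf x}|g|G_{\mathbf x}\rangle$. The identity corresponds to
$$
\nu(G):=\prod_x\|G_x\|_2^{2p_x}.
$$
For independent uniformly random unit vectors $G_x$, the mean of $|G_{\mathbf x}\rangle\langle G_{\mathbf x}|$ is $I/\dim\mathcal S$.

**Lemma 9.** *If $F\succeq0$ has type $(p,q)$ and $F^\flat=\nu$, then $\kappa(p,q)\le\kappa(F)$.*

*Proof.* Average $F$ over $G_x\mapsto G_xU_x$. This preserves the hypotheses and does not increase $\kappa(F)$. Schur–Weyl duality gives
$$
\operatorname{Sym}^r(\mathbb C^d\otimes\mathbb C^{2d})=\bigoplus_\lambda S_\lambda\mathbb C^d\otimes S_\lambda\mathbb C^{2d}.
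$$
A positive operator on this space that commutes with $U(2d)$ is therefore the restriction of $J\otimes I$ for a positive permutation-invariant $J$ on $(\mathbb C^d)^{\otimes r}$. Applying this decomposition for all letters at once gives
$$
F(G,H)=\operatorname{Tr}\big[J\,\big((GG^\dagger)_{\mathbf x}\otimes(HH^\dagger)_{\mathbf y}^{\mathsf T}\big)\big],
$$
where $J\succeq0$ is invariant under the permutations fixing $\mathbf x$ and $\mathbf y$. Thus $F(G,H)=\widehat\Lambda(GG^\dagger,HH^\dagger)$ for the completely positive map $\Lambda$ with Choi operator $J^{\mathsf T}$.

The operator $\Lambda^*(I)$ is invariant under the permutations fixing $\mathbf x$, and the states $\rho_{\mathbf x}$ span all such operators. Hence $F^\flat=\nu$ implies $\Lambda^*(I)=I$. For $G=(P\ \ 0)$, the identity $F(G,H^0)=F(G,QH^0)$ shows that $\Lambda(P_{\mathbf x})$ is supported in $Q_{\mathbf y}$. So $\Lambda$ is a decoder. ∎

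**Lemma 10.** *There are forms $X$ and $F\succeq0$ of type $(p,q)$ and a number $1\le C\le N^{O(1)}$ such that*
$$
X^\flat=\nu,\qquad\pm X\preceq CF,\qquad F^\flat\preceq\nu,\qquad\kappa(F)\le2^{-t}.
$$

*Proof.* Let $s:=\dim\mathcal H(p,q)$. The functionals $u\mapsto2^{it/2}u(G,H)$, with $i\in\{0,1\}$ and $(G,H)\in\mathcal A_i$, form a compact spanning subset of the dual space. Choose $s$ of them with determinant of maximal modulus, and let $(u_a)$ be the dual basis. Cramer's rule gives $|u_a|\le2^{-it/2}$ on $\mathcal A_i$.

By (5), the function $f(GG'^\dagger,H'H^\dagger)$ belongs to $\mathcal H(p,q)$ as a function of $(G,H)$. Its conjugate belongs to $\mathcal H(p,q)$ as a function of $(G',H')$. Hence
$$
f(GG'^\dagger,H'H^\dagger)=\sum_{a,b}c_{ab}\,u_a(G,H)\overline{u_b(G',H')}.
$$
Applying the chosen functionals and using (4) and Proposition 8 gives $|c_{ab}|\le N^{O(1)}$.

Put $X:=\operatorname{Re}f(GG^\dagger,HH^\dagger)$, and let $F_0$ be the average of $\sum_a|u_a|^2$ over $H_y\mapsto H_yU_y$. Then $X^\flat=\nu$, $\pm X\preceq N^{O(1)}F_0$, and $F_0\le s2^{-it}$ on $\mathcal A_i$. In particular $F_0^\flat(G)\le s$ for unit vectors $G_x$, so the positive operator $F_0^\flat$ has trace at most $s\dim\mathcal S$. Take $F:=F_0/(s\dim\mathcal S)$. ∎

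### C. Approximate Trace Preservation

We use the following result [12], obtained by symmetrizing small-error quantum search. For $0<\delta\le1/4$, there is a real polynomial $a$ of degree $w\le n$, with $w=O(\sqrt{n\log(1/\delta)})$, such that
$$
a(n)=1,\qquad|a(j)|\le\delta\quad(j=0,\dots,n-1).
$$

**Lemma 11.** *For $0<\eta\le1/2$, there is a form $W\succeq0$ of type $(p,q)$ with*
$$
\pm(W^\flat-\nu)\preceq\eta\nu,\qquad\log\kappa(W)\le-t+O\big(\sqrt{N\log(N/\eta)}\,\log N\big).
$$

*Proof.* Take $F$ and $C$ from Lemma 10 and put $g:=F^\flat$, so that $\nu/C\preceq g\preceq\nu$. Let $s_P$ be the rank of the projection $P_{\mathbf x}$ on $\mathcal S$, and choose $a$ as above with $\delta:=\eta/(2Cs_P)$.

Let $\psi=(\psi_x)$ be a tuple of unit vectors in $\mathbb C^{d\times2d}$ with $P\psi=\psi$. Let $\mathsf M$ be the sum, over $i=1,\dots,n$, of the projection onto $\psi_{x_i}$ in the $i$th tensor factor. Its eigenvalues lie in $\{0,\dots,n\}$, and the eigenspace for $n$ is spanned by $\psi_{\mathbf x}$. Hence $a(\mathsf M)$ is a contraction on $\mathcal S$ within distance $\delta$ of $|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|$.

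Each $u\in\mathcal H(p,q)$ is a linear function of $G_{\mathbf x}$. Substituting $a(\mathsf M)G_{\mathbf x}$ for $G_{\mathbf x}$ preserves $\mathcal H(p,q)$, because $\mathsf M$ commutes with $P_{\mathbf x}$. This substitution turns $F$ into a positive form $F_\psi$ with $F_\psi^\flat=a(\mathsf M)\,g\,a(\mathsf M)$. Therefore
$$
\big\|F_\psi^\flat-g(\psi)|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|\big\|_\infty\le2\delta.
$$
Choose the $\psi_x$ independently and uniformly subject to $P\psi=\psi$, and set
$$
W:=s_P\,\mathbb E_\psi\frac{F_\psi}{g(\psi)}+\big(\nu(G)-\nu(PG)\big)\prod_y\big(\|H_y\|_2^2/d\big)^{q_y}. \tag{8}
$$
The last term is a sum of squared moduli of polynomials that vanish when $G=PG$, so it is a positive form. Since $s_P\,\mathbb E|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|=P_{\mathbf x}$ on $\mathcal S$, we obtain $\|W^\flat-\nu\|_\infty\le2\delta Cs_P=\eta$.

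To bound $\kappa(W)$, fix $(G,H)\in\mathcal A_1$ with $G_xG_x^\dagger\preceq\sigma$. The last term of (8) is at most $2^{-h(q)}\le2^{-t}$. For the first term, put $G(\zeta)_x:=G_x+\zeta\langle\psi_x,G_x\rangle\psi_x$, so that
$$
G(\zeta)_{\mathbf x}=(1+\zeta)^{\mathsf M}G_{\mathbf x}.
$$
Newton's formula gives $a(j)=\sum_{r\le w}a_r\binom jr$ with $|a_r|\le2^r$. Thus $a(\mathsf M)G_{\mathbf x}$ is the average of $\sum_{r\le w}a_r\zeta^{-r}G(\zeta)_{\mathbf x}$ over the circle $|\zeta|=1/N$. On this circle,
$$
G(\zeta)_xG(\zeta)_x^\dagger\preceq(1+1/N)(\sigma+I/N).
$$
The right-hand side has trace $1+O(1/N)$, so homogeneity gives $F(G(\zeta),H)=O(2^{-t})$. For fixed $H$, the square root of $F$ defines a seminorm on $\mathcal S$. The triangle inequality now gives $F_\psi(G,H)=O((2N)^{2w}2^{-t})$. The claim follows from (8) and the bound on $w$. ∎

### D. Exact Trace Preservation

**Proposition 12.** *For every integer $k\ge2$,*
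$$
\log\kappa\big((k+2)p,(k+2)q\big)\le-kE(p,q)+O\big(k\sqrt{kN}\,\log^{3/2}N\big).
$$

*Proof.* Take $X,F,C$ from Lemma 10, and take $W$ from Lemma 11 with $\eta:=1/(kC^k)$. Put
$$
g:=F^\flat,\qquad b:=W^\flat-\nu,\qquad T:=\prod_y(\operatorname{Tr}\tau_yH_yH_y^\dagger)^{q_y}.
$$
Here $T$ is a positive form of type $(0,q)$ with $T^\flat=1$. Define
$$
D_r:=\nu F^r-b\sum_{i=0}^{r-1}F^iX^{r-i},\qquad
\Phi:=T^2\Big[\nu gF^k+(\nu-g)\sum_{j=0}^kW^jD_{k-j}\Big].
$$
The form $\Phi$ has type $((k+2)p,(k+2)q)$.

We first check positivity. If $\pm\alpha\preceq\alpha'$ and $\pm\beta\preceq\beta'$, then $\pm\alpha\beta\preceq\alpha'\beta'$, because
$$
2(\alpha'\beta'\pm\alpha\beta)=(\alpha'+\alpha)(\beta'\pm\beta)+(\alpha'-\alpha)(\beta'\mp\beta).
$$
Hence $\pm bF^iX^{r-i}\preceq\eta C^k\nu F^r$ for $r\le k$, and so $0\preceq D_r\preceq2\nu F^r$. Since $0\preceq g\preceq\nu$, it follows that $\Phi\succeq0$.

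We next compute $\Phi^\flat$. In $\sum_j(\nu+b)^jD_{k-j}^\flat$, the terms containing $g^i$ have total coefficient
$$
\nu(\nu+b)^{k-i}-b\sum_{j=0}^{k-i-1}(\nu+b)^j\nu^{k-i-j}=\nu^{k-i+1}.
$$
The error $b$ thus cancels, and
$$
\Phi^\flat=\nu g^{k+1}+(\nu-g)\sum_{i=0}^kg^i\nu^{k-i+1}=\nu^{k+2}.
$$
So Lemma 9 applies to $\Phi$.

On $\mathcal A_1$, the functions $T,\nu,g,\nu-g$ take values in $[0,1]$. Therefore
$$
\kappa(\Phi)\le(2k+3)\max\{\kappa(F),\kappa(W)\}^k.
$$
Use Lemmas 10 and 11 with $\log(N/\eta)=O(k\log N)$, and let $t$ tend to $E(p,q)$. ∎

## V. The Asymptotic Simulation Rate

**Theorem 13.** *There is a constant $c_d$, computable from $d$, such that for all cq spaces $K,L$ with alphabet sizes and output dimensions at most $d$, and all integers $m,n\ge1$,*
$$
\Xi(m,n)\le\log\Sigma(L^{\otimes m}|K^{\otimes n})\le\Xi(m,n)+\varepsilon(m+n),\qquad\varepsilon(N):=c_dN^{3/4}\log^{3/2}N.
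$$
*In particular, $n^{-1}\log\Sigma(L^{\otimes n}|K^{\otimes n})$ converges to $\Xi(1,1)$, with error at most $\varepsilon(2n)/n$.*

*Proof.* The lower bound is Proposition 6. For the upper bound, let $N:=m+n$ and $k:=\lceil N^{1/4}\rceil$. Fix an integer type $q$ with $|q|=m$. Choose a real $p$ with $|p|=n$ and $h(q)-E(p,q)\le\Xi(m,n)+1$.

Put $p':=\lceil p/k\rceil$ and $q':=\lceil q/k\rceil$. Then $|p'|+|q'|\le N/k+2d$, and Lemma 5 gives $kE(p',q')\ge E(p,q)$. By Proposition 12,
$$
\log\kappa\big((k+2)p',(k+2)q'\big)\le-E(p,q)+O\big(k\sqrt N\log^{3/2}N\big).
$$
Choose an integer type $p''\le(k+2)p'$ with $|p''|=n$. Passing to $(p'',q)$ removes at most $(k+2)(N/k+2d)-N=O(N^{3/4})$ letters. Lemma 3 gives
$$
h(q)+\log\kappa(p'',q)\le\Xi(m,n)+O(N^{3/4}\log^{3/2}N).
$$
Proposition 2 completes the proof. ∎

**Theorem 14.** *Let $K,L$ be cq spaces with $A(K)>1$ and $A(L)>1$. Then*
$$
R(K\to L)=\sup\{s>0:\Xi(s,1)=0\}.
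$$
*Given such spaces by projections with algebraic entries, one can compute $R(K\to L)$ to any prescribed accuracy.*

*Proof.* Write $R:=R(K\to L)$. Since $K$ has positive capacity, some power $K^{\otimes r_0}$ simulates $\Delta_2$. In particular $R>0$. If $K^{\otimes n}$ simulates $L^{\otimes m}$, transitivity and multiplicativity give $\Sigma(L)^{\ell m}\le\lceil\Sigma(K)^{\ell n}\rceil$ for all $\ell$. Hence $R\le R_0$ for any integer $R_0\ge\log\Sigma(K)/\log\Sigma(L)$. In the same situation, Propositions 1 and 6 give $\Xi(m/n,1)=0$. Thus $R$ is at most the stated supremum.

Conversely, suppose that $\Xi(s,1)=0$, and let $m:=\lfloor sn\rfloor\ge1$. Homogeneity and monotonicity give $\Xi(m,n)\le\Xi(m,m/s)=0$. By Theorem 13, $K^{\otimes n}$ together with $\lceil\varepsilon(m+n)\rceil$ noiseless bits simulates $L^{\otimes m}$. Each bit can be supplied by $r_0$ further uses of $K$. Since $\varepsilon(m+n)=o(n)$, we obtain $s\le R$.

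For computability, put $n':=n+r_0e_n$, where $e_n=o(n)$ is a computable integer upper bound on $\varepsilon((R_0+1)n)$. Let $m'$ be the largest integer such that $K^{\otimes n'}$ simulates $L^{\otimes m'}$. The preceding construction, with $s$ tending to $R$, shows that
$$
\frac{m'}{n'}\le R\le\frac{m'+1}{n}.
$$
The length of this interval tends to zero. For algebraic data, feasibility of (2) with $\mu=1$ is decidable by real quantifier elimination. Hence $r_0$ and $m'\le R_0n'$ can be found in finite time. ∎

## VI. Separation Between a Kraus Operator Space and Its Complex Conjugate

Let $\overline K$ be the cq space with projections $\overline{P_x}$. Conjugating feasible solutions shows that $A$, $\Gamma$, and $\Sigma$ take the same values on $K$ and $\overline K$.

**Theorem 15.** *For every $\gamma>0$, there is a cq space $K$ with rank-two support projections such that*
$$
\Sigma(\overline K^{\otimes n}|K^{\otimes n})\ge2^{\gamma n}\qquad\forall n\ge1.
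$$
*Consequently, $R(K\to\overline K)\le1-\gamma/\log\Sigma(K)<1$.*

*Proof.* Fix an integer $J\ge2$, and put $\epsilon:=(\pi/J)^2$ and $\zeta_j:=e^{2\pi\mathrm ij/J}$. Define positive definite $2\times2$ matrices by
$$
v^\dagger D_jv:=|v_1+\overline{\zeta_j}v_2|^2+\epsilon\|v\|^2\quad(1\le j\le J),\qquad D_{J+1}:=\operatorname{diag}(1,1/\epsilon).
$$
For a large integer $b$, set $M_l:=b^{-l^2/(4J+4)}D_l$ for $1\le l\le J+1$, and $M_0:=I-\sum_{l\ge1}M_l\succeq0$. Let
$$
B:=\bigoplus_{l=0}^{J+1}\mathbb C^{d_l},\qquad d_l:=2b^l,\qquad\sigma:=\bigoplus_lI/d_l.
$$
Let $V:\mathbb C^2\to B$ be the isometry that places $M_l^{1/2}v$ in the first two coordinates of the $l$th summand. Then
$$
S(s):=V^\dagger\sigma^{-s}V=2^s\Big(M_0+\sum_{l=1}^{J+1}b^{\,ls-l^2/(4J+4)}D_l\Big).
$$
Put $s_j:=j/(2J+2)$ for $1\le j\le J$. The exponent of $b$ has its unique maximum at $l=j$ when $s=s_j$, and at $l=J+1$ when $s=1-s_j$. For large $b$, there are therefore $\lambda_j,\lambda_j'>0$ with
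$$
\lambda_jD_j\preceq S(s_j)\preceq2\lambda_jD_j,\qquad\lambda'_jD_{J+1}\preceq S(1-s_j)\preceq2\lambda'_jD_{J+1}. \tag{9}
$$
Let $U_x$ range over the direct sums of signed permutation matrices on the summands of $B$. Define $K$ by $P_x:=U_xVV^\dagger U_x^\dagger$. The $U_x$ are real and commute with $\sigma$.

Take a feasible solution of (2) for $\Sigma(\overline K^{\otimes n}|K^{\otimes n})$, with value $\mu$. With $\mathbf y$ uniformly random, define the channel
$$
\Lambda(\rho):=\mathbb E_{\mathbf y}\sum_{\mathbf x}U_{\mathbf y}^\dagger\Lambda_{\mathbf x\mathbf y}(U_{\mathbf x}\rho U_{\mathbf x}^\dagger)U_{\mathbf y}.
$$
It maps operators on the range of $V^{\otimes n}$ to operators on the range of $\overline V^{\otimes n}$, and so induces a channel $\Lambda_0$ on $n$ qubits. Averaging a positive operator $T$ over the $U_{\mathbf y}$ gives an operator bounded by $(\operatorname{Tr}T)\sigma^{\otimes n}$. Applying this to $T=\Omega(\sigma^{\otimes n})$ yields
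$$
\Lambda(\sigma^{\otimes n})\preceq\mu(J+2)^n\sigma^{\otimes n}. \tag{10}
$$

Petz's monotonicity theorem [14] states that, for $0\le s\le1$, the quantity $\operatorname{Tr}[X^\dagger\rho^{-s}X\rho^{s-1}]$ does not increase when a channel is applied to both $X$ and $\rho$, provided that $\rho$ and its image are positive definite. The latter condition can be arranged by an arbitrarily small depolarizing perturbation. Define the Hilbert norm
$$
\|X\|_j^2:=\operatorname{Tr}[X^\dagger S(s_j)XS(1-s_j)],
$$
and let $\|\cdot\|_{j,*}$ be the same norm with $\overline S$ in place of $S$. Use the tensor powers of these norms on $n$ qubits. Petz's theorem, (10), and operator monotonicity of $\rho\mapsto\rho^s$ give
$$
\|\Lambda_0(X)\|_{j,*}^2\le\mu(J+2)^n\|X\|_j^2. \tag{11}
$$

Now put
$$
X_\zeta:=\begin{pmatrix}1&0\\-\zeta&0\end{pmatrix},\qquad\ell_\zeta(X):=X_{11}+\zeta X_{21}+X_{22},\qquad\chi(\zeta):=\ell_\zeta^{\otimes n}\big(\Lambda_0(X_\zeta^{\otimes n})\big).
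$$
The function $\chi$ is a polynomial, and trace preservation gives $\chi(0)=1$. For $|\zeta|=1$, choose $j$ with $|\zeta-\zeta_j|^2\le\epsilon$. By (9), we have $\|X_\zeta\|_j^2\le12\epsilon\lambda_j\lambda'_j$ and
$$
|\ell_\zeta(X)|^2\le3\big(|X_{11}+\zeta_jX_{21}|^2+\epsilon|X_{21}|^2+|X_{22}|^2\big)\le\frac{3\|X\|_{j,*}^2}{\lambda_j\lambda'_j}.
$$
Hilbert norms of vectors and of functionals are multiplicative under tensor products. Hence (11) and the maximum principle give
$$
1\le\max_{|\zeta|=1}|\chi(\zeta)|^2\le\mu\,\big[36\pi^2(J+2)/J^2\big]^n.
$$
Taking $J$ large proves the first claim.

Finally, if $K^{\otimes n}$ simulates $\overline K^{\otimes m}$, then $m<n$, and submultiplicativity gives $2^{\gamma n}\le\Sigma(K)^{n-m}$. This is the stated bound on the rate. ∎

## Appendix A. The Operational Reductions

### A. Proof of Proposition 1

Suppose that a QNS correlation performs the simulation. Give it the target input $y$, and measure the sender's output to obtain a letter $x$ and a message $j$. If the receiver supplies the message $j'$, the correlation acts on the received system by a completely positive map $\Lambda_{x,j|y,j'}$. The two no-signalling conditions say that
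$$
\Lambda_{x,j|y,j'}^*(I)=w(x,j|y)I,\qquad\sum_{x,j}\Lambda_{x,j|y,j'}=\Omega_{j'},
$$
where $w$ is a conditional distribution and each $\Omega_{j'}$ is a channel. Then $\Lambda_{xy}:=\sum_j\Lambda_{x,j|y,j}$ and $\Omega:=\sum_j\Omega_j$ are feasible for (2) with $\mu=M$.

Conversely, take a feasible solution with $\mu\le M$. Adding a multiple of a channel to $\Omega$, we may assume that $\mu=M$. If $M=1$, then $\sum_x\Lambda_{xy}=\Omega$, and the solution is already a QNS correlation. Otherwise, set
$$
\Lambda_{x,j|y,j'}:=\begin{cases}\Lambda_{xy}/M,&j=j',\\[1mm] \dfrac{w(x|y)}{M(M-1)}\Big(\Omega-\sum_{x'}\Lambda_{x'y}\Big),&j\ne j'.\end{cases}
$$
The sender's marginal is $w(x|y)/M$ and the receiver's is $\Omega/M$, so this is a QNS correlation. On input $y$, the resulting channel outputs $\sum_x\Lambda_{xy}(\rho_x)$, which is supported in $Q_y$. ∎

### B. Proof of Proposition 2

Put $N:=m+n$. For the lower bound, average an optimal solution of (2) independently over permutations of the source factors and of the target factors. Fix $\mathbf y$ of type $q$. Both $w(\mathbf x|\mathbf y)$ and $\Lambda_{\mathbf x\mathbf y}(\sigma^{\otimes n})$ now depend on $\mathbf x$ only through its type. Some type $p$ has total probability at least $(n+1)^{-d}$. For $\mathbf x$ of that type, $\Lambda:=\Lambda_{\mathbf x\mathbf y}/w(\mathbf x|\mathbf y)$ is a decoder with
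$$
\Lambda(\sigma^{\otimes n})\preceq(n+1)^d\,\Omega(\sigma^{\otimes n})
$$
for every state $\sigma$. The operator $\Omega(\sigma^{\otimes n})$ is permutation invariant and has trace $\mu$. If $\sum_yM_y\preceq I$, summing over $\mathcal T_q$ therefore gives $\operatorname{Tr}[\Omega(\sigma^{\otimes n})M_{\mathbf y}]\le\mu/|\mathcal T_q|$. Hence $2^{h(q)}\kappa(p,q)\le N^{O(1)}\mu$.

For the upper bound, we use the de Finetti reduction of Fawzi and Renner [15, Sec. 3]. It states that every permutation-invariant positive extension of $\sigma_D^{\otimes r}$ to $(DE)^{\otimes r}$ is at most $(r+1)^c$ times a mixture of tensor powers of positive extensions of $\sigma_D$. Here $\sigma_D\succeq0$, and $c$ is an explicit function of the dimensions.

Fix $q$, a minimizing type $p$, and an optimal decoder $\Lambda$ for words $\mathbf x,\mathbf y$ of these types. On input $\mathbf y'\in\mathcal T_q$, choose a uniform permutation $\pi$ of the source factors and a uniform permutation $\pi'$ with $\pi'\mathbf y=\mathbf y'$. Send $\pi\mathbf x$ and decode by $\pi'\circ\Lambda\circ\pi^{-1}$. The resulting maps satisfy the first two lines of constraints in (2), and
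$$
\sum_{\mathbf x'}\Lambda_{\mathbf x'\mathbf y'}=\Lambda_{\mathbf y'}\circ\mathcal P,\qquad\Lambda_{\mathbf y'}:=\mathbb E_{\pi'}[\pi'\circ\Lambda],
$$
where $\mathcal P$ is the permutation twirl.

The identity channel in dimension $r$ is at most $r\operatorname{Tr}(\cdot)I_r$. Applying this in each Schur–Weyl block gives $\mathcal P\preceq\operatorname{Tr}(\cdot)S$, where $S\succeq0$ is permutation invariant and has trace $\sum_\lambda(\dim S_\lambda\mathbb C^d)^2\le N^{O(1)}$. The de Finetti reduction with trivial $D$ gives $S\preceq N^{O(1)}\omega$ for a mixture $\omega$ of states $\sigma^{\otimes n}$.

Let $T_q$ have minimal trace subject to $T_q\succeq\Lambda_{\mathbf y'}(\omega)$ for all $\mathbf y'\in\mathcal T_q$. By SDP duality,
$$
\operatorname{Tr}T_q=\max\sum_{\mathbf y'}\operatorname{Tr}[\Lambda_{\mathbf y'}(\omega)\,\Pi(\mathbf y')],
$$
where the maximum is over measurements $\Pi$, which may be taken permutation covariant. Apply the de Finetti reduction to the extension $\sum_{\mathbf y'}\Pi(\mathbf y')\otimes|\mathbf y'\rangle\langle\mathbf y'|$ of $I^{\otimes m}$. It bounds $\Pi(\mathbf y')$ by $N^{O(1)}$ times a mixture of operators $M_{\mathbf y'}$, where $M$ is a single-copy measurement. Since
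$$
\operatorname{Tr}[\Lambda_{\mathbf y'}(\omega)M_{\mathbf y'}]=\operatorname{Tr}[\Lambda(\omega)M_{\mathbf y}]\le\kappa(p,q),
$$
we get $\operatorname{Tr}T_q\le N^{O(1)}2^{h(q)}\kappa(p,q)$. There are at most $(m+1)^d$ types $q$, so $\Omega:=N^{O(1)}\operatorname{Tr}(\cdot)\sum_qT_q$ gives a feasible solution of the required value. ∎

## Appendix B. Proof of the Extension Lemma

By rescaling, we may take $\lambda=1$. We use Hörmander's extension theorem [11, Theorem 15.1.3] in the following form. Let $\chi$ be plurisubharmonic on $\mathbb C^D$, with $|\chi(z)-\chi(z')|<C$ whenever $|z-z'|<1$. Every holomorphic $g$ on a complex linear hyperplane $V$ with $\int_V|g|^2e^{-\chi}<\infty$ has an entire extension $\widetilde g$ such that
$$
\int_{\mathbb C^D}|\widetilde g|^2e^{-\chi}(1+|z|^2)^{-3}\le C'\int_V|g|^2e^{-\chi},
$$
where $C'$ is an explicit function of $C$.

Take $\chi:=(2\ln2)\psi+(c+D)\ln(1+|z|^2)$. The integral on the right is then bounded in terms of $c$ and $D$. The mean value inequality on unit balls, together with the Lipschitz property, converts the estimate into a pointwise bound. This proves Lemma 7 when $U$ is a hyperplane.

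For a general $U$, use induction on $D$ and, for fixed $D$, on the number of subspaces. There is nothing to prove if $U$ is empty or equal to $\mathbb C^D$. Otherwise, choose a coordinate $z_1$ that vanishes on one of the subspaces. By induction on $D$, extend $g$ from $U\cap\{z_1=0\}$ to the hyperplane $\{z_1=0\}$. By the hyperplane case, extend it further to an entire function $g_1$.

Let $U'$ be the union of those subspaces of $U$ on which $z_1$ does not vanish identically. On each of them, $g_2:=(g-g_1)/z_1$ is holomorphic. These functions agree on intersections by continuity, since every intersection contains the $z_1$-axis. They satisfy a bound of the required kind. This is immediate for $|z_1|\ge1$, and for $|z_1|<1$ it follows from the maximum principle in $z_1$ and the Lipschitz property.

The union $U'$ has fewer subspaces than $U$, so $g_2$ has an entire extension $\widetilde g_2$ with such a bound. Then $g_1+z_1\widetilde g_2$ extends $g$. There are at most $2^D$ coordinate subspaces, so the final exponent depends only on $c$ and $D$. ∎
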